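# What Tolerant Polynomial-Time Audits of Multiclass Calibration Can Detect: A Characterization under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with $C$ classes serves many users, each interested in a few outcomes derived from the label. Utility calibration and related notions ask that even the worst-served user receive nearly calibrated forecasts. We determine how much of this can be verified in time polynomial in $C$, by a test whose tolerance does not shrink with $C$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a pattern of miscalibration on a fixed number of outcomes can be detected if and only if its forecast $P$ and one-hot label $Y$ violate the identity $\mathbb E[YP^\top]=\mathbb E[PP^\top]$. One semidefinite program detects these patterns from $O(C)$ samples. Under the same assumptions, every continuous calibration measure on a fixed number of outcomes has an exact certification threshold.

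Further results need no conjecture about unique games. The worst-user error of a fixed continuous witness has a constant-factor approximation if the witness is affine. Otherwise it is NP-hard to tell an arbitrarily small error from a constant one. For linear and rank utilities, the hardness threshold is exactly $1/2$. For decision utilities with sufficiently many actions, it is NP-hard to tell error near $0$ from error near the maximum value $2$.

## 1 INTRODUCTION

Decision makers need probabilities that they can take at face value. If a diagnostic model gives total probability $0.9$ to the conditions that require surgery, then about nine in ten such patients should require it. Formally, let $Y\in\{e_1,\dots,e_C\}$ be a one-hot label and $P=f(X)$ a forecast in the simplex $\Delta_C\subset\mathbb R^C$. We call the joint distribution $D$ of $(P,Y)$ a *law on $C$ classes*. It is *calibrated* if $\mathbb E[Y\mid P]=P$.

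Testing whether a law is close to calibrated takes a number of samples exponential in $C$ (Gopalan et al., 2024). A single user needs much less. The surgeon above sees only a two-outcome version of the problem.

**Definition 1.1 (Views).** A *channel* with $m$ outputs is a matrix $T\in\mathbb R^{m\times C}$ with columns in $\Delta_m$. The *view* $TD$ is the law of $(TP,Y')$, where $Y'$ is drawn from the distribution $TY$. If $T$ has entries in $\{0,1\}$, it groups classes into superclasses, and we call $TD$ a *merge*.

Hegazy et al. (2025) describe a user by a utility $u(p,y)\in[-1,1]$ with anticipated value $v_u(p)=\sum_c p_c\,u(p,e_c)$. Their utility calibration error for a class $\mathcal U$ is

$$\mathrm{UC}(D,\mathcal U)=\sup_{u\in\mathcal U}\ \sup_{I}\ \big|\mathbb E[(u(P,Y)-v_u(P))\,\mathbf 1\{v_u(P)\in I\}]\big|,$$

where $I$ ranges over closed intervals. For linear and rank utilities, they show that $\tilde O(C)$ samples estimate the errors of all users at once. The remaining obstacle is computational. They call a class *proactively measurable* if a nearly worst utility can be found in polynomial time. Since related auditing problems are hard, they evaluate on randomly drawn utilities instead.

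This leaves open what can be learned efficiently about the worst user. One might hope for a crude approximation, for a well-chosen smooth test, or at least for a way to exclude gross failures. We show that the answer is governed by one matrix.

**Definition 1.2 (Affine calibration).** Let $M(D)=\mathbb E[(Y-P)P^\top]$. The law $D$ is *affine-calibrated* if $M(D)=0$.

This says that the residual $Y-P$ is orthogonal to all affine functions of $P$. It is the degree-two calibration of Gopalan et al. (2022), and it is a weak requirement.

**Example 1.3.** Let the forecast probability $p$ and the indicator $y$ of an event equal $(1,0)$, $(\frac12,1)$ and $(\frac14,0)$ with probabilities $\frac1{15}$, $\frac6{15}$ and $\frac8{15}$. Then $\mathbb E[y-p]=\mathbb E[p(y-p)]=0$, so this law is affine-calibrated. Yet the event never occurs when it is announced as certain.

**Contributions and outline:** Section 2 reviews earlier work. Section 3 studies polynomial-time auditors whose tolerance is independent of $C$. Assuming the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, such an auditor can detect a fixed view if and only if that view is not affine-calibrated. For instance, none can exclude a superclass that behaves almost as in Example 1.3. This yields an exact threshold for every continuous measure, including nonlinear and one-sided ones. Section 4 drops the UGC. It gives an NP-hardness dichotomy for continuous witnesses and sharp gaps for linear, rank and decision utilities. The proofs are in the appendices.

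**Notation:** For a matrix $A$, let $\|A\|=\max\{a^\top Ab:\|a\|_\infty,\|b\|_\infty\le1\}$. Its symmetric and antisymmetric parts are $A_s$ and $A_a$. The Euclidean norm is $|\cdot|$. We write $W$ for the Wasserstein distance between laws with cost $\|p-p'\|_1+\|y-y'\|_1$. The laws on $m$ classes form a compact space under $W$. A *witness* is a map $w:\Delta_m\to\mathbb R^m$, and $\mathrm{ce}_w(D)=\mathbb E\langle w(P),Y-P\rangle$. Our algorithms receive independent samples. Our hardness results hold even when the law is given explicitly, with finite support and rational entries.

## 2 RELATED WORK

Three lines of work bear on our results: relaxations of calibration, the complexity of auditing, and the approximability of constraint satisfaction.

First, **relaxations of calibration** often examine a small problem derived from the large one. Vaicenavicius et al. (2019) evaluate classifiers through such induced problems. Decision calibration (Zhao et al., 2021) tests residuals on the regions where each action is chosen. Utility calibration extends the interval-based binary error of Rossellini et al. (2025), and Futami et al. (2026) adapt it to label hierarchies. Resin et al. (2026) chart the implications among many exact notions.

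Second, the **complexity of auditing** was studied by Gopalan et al. (2024), whose work is closest to ours. They ask for a general framework that explains the complexity of calibration notions. Their auditor for projected smooth calibration at level $\alpha$ runs in time $C^{O(1/\alpha)}$. When the error is large, it returns a witness from a larger class. This suffices for recalibration, but the auditor need not accept a predictor whose error is a small constant, so it does not measure the error.

Assuming that random XOR instances are hard to refute, they also prove hardness of auditing for decision calibration, and for projected smooth calibration as $\alpha\to0$. Those lower bounds apply to this easier auditing task. Ours concern measurement, hold at constant accuracy for smooth tests too, and rest on worst-case assumptions. In the binary case, Qiao (2026) shows that exactly computing the distance to calibration of Błasiok et al. (2023) is NP-hard.

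Third, our tools come from **hardness of approximation**. We use the long-code reduction of Khot et al. (2007) and a replacement argument in the style of Mossel et al. (2010). The principle that second moments govern approximability under the UGC appears in Raghavendra (2008), Austrin and Mossel (2009), and Austrin and Håstad (2013). Our algorithm uses the Grothendieck relaxation of Alon and Naor (2006).

Two steps are specific to calibration. We compare a law with its calibrated counterpart, and the two have the same second moments exactly when $M(D)=0$. We also give a smoothing procedure that passes from continuous tests to exact best responses with no loss depending on $C$.

## 3 TOLERANT AUDITING

Let $D^{\rm cal}$ be the law of $(P,\hat Y)$ with $\hat Y$ drawn from $P$. Then $\mathrm{cal}(D)=W(D,D^{\rm cal})$ vanishes exactly on calibrated laws. Define

$$\mathrm{cal}_k(D)=\sup_T\mathrm{cal}(TD),\qquad \mathrm{pol}_k(D)=\sup_{a,H}\big|\mathbb E[\langle a,Y-P\rangle\mathbf 1\{P\in H\}]\big|.$$

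Here $T$ has $k$ outputs, $a\in[-1,1]^C$, and $H$ is an intersection of $k$ open or closed halfspaces. We call $D$ *$(k,\delta)$-calibrated* if both quantities are at most $\delta$. Such a law is good for every user with few outcomes or few actions.

**Definition 3.1 (Tolerant auditor).** A *tolerant auditor* is a randomized algorithm running in time polynomial in $C$ that accepts every $(k,\delta)$-calibrated law with probability at least $2/3$. The constants $k$ and $\delta>0$ are arbitrary but independent of $C$.

The auditor *detects* a law $D^*$ on $m$ classes if, for some constant $\delta'>0$, it rejects with probability at least $2/3$ every law that has a merge within distance $\delta'$ of $D^*$.

Tolerance matters because trained classifiers are never exactly calibrated. Any method that estimates worst-user error must recognize a small error as small.

### 3.1 Measuring affine calibration

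Let $\mathrm{aff}_m(D)=\sup_T\|M(TD)\|$, where $T$ has $m$ outputs.

**Lemma 3.2 (Semidefinite auditor).** For every $m\ge2$, one can compute from $O((C+\log(1/\beta))/\varepsilon^2)$ samples, in polynomial time, a number $\hat A$ such that with probability at least $1-\beta$,

$$\mathrm{aff}_m(D)-\varepsilon\le\hat A\le36\,\mathrm{aff}_m(D)+\varepsilon.$$

The algorithm solves the Grothendieck relaxation for the empirical version of $M(D)$, symmetrized if $m=2$.

### 3.2 The characterization

Call $D^*$ *UG-concealable* if, for all $k$ and $\delta>0$, it is Unique-Games-hard to distinguish the following two cases:

- $D$ has a merge within distance $\delta$ of $D^*$;
- $D$ is $(k,\delta)$-calibrated.

We define *NP-concealable* in the same way, with NP-hardness. Appendix C recalls the meaning of Unique-Games-hardness.

**Theorem 3.3 (Main theorem).** Let $D^*$ be a law on a fixed number $m\ge2$ of classes.

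(a) If $D^*$ is not affine-calibrated, thresholding $\hat A$ gives a tolerant auditor that detects $D^*$ from $O(C)$ samples.

(b) If $D^*$ is affine-calibrated, it is UG-concealable. The hard instances can be chosen so that the number of nonzero entries of each forecast is bounded independently of $C$.

Consequently, under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, some tolerant auditor detects $D^*$ if and only if $M(D^*)\ne0$.

The idea behind (b) is to bundle $R$ independent copies of $D^*$ into one problem with $m^R$ classes. A user who cares about one copy sees $D^*$. A user on whom no copy has much influence sees only the first two moments of $D^*$, once a little noise is added. These equal the moments of $(D^*)^{\rm cal}$, so that user finds the classifier calibrated. A unique game then makes it hard to decide whether users of the first kind exist.

### 3.3 Exact thresholds for continuous measures

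Let $\mu$ be any continuous real function of laws on $m$ classes. Examples include smooth calibration error, kernel calibration error with a continuous kernel, and the regret of a user who responds by a softmax rule. Define

$$\mu^\uparrow(D)=\sup_T\mu(TD),\qquad c^*(\mu)=\max\{\mu(D^*):M(D^*)=0\}.$$

The constant $c^*(\mu)$ is the value of a moment problem on $m$ classes and does not involve $C$. An auditor *certifies level $c$* if it rejects every law with $\mu^\uparrow(D)\ge c$ with probability at least $2/3$.

**Corollary 3.4 (Thresholds).** Fix $m\ge2$ and a continuous $\mu$.

(a) A tolerant auditor with $O(C)$ samples certifies each level $c>c^*(\mu)$. Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no tolerant auditor certifies any level $c<c^*(\mu)$.

(b) Suppose that $\mu\ge0$ vanishes exactly on calibrated laws. If $c>c^*(\mu)$, then for some $\delta>0$ the cases $\mu^\uparrow\le\delta$ and $\mu^\uparrow\ge c$ can be distinguished in polynomial time. If $0<\delta<c<c^*(\mu)$, distinguishing them is Unique-Games-hard.

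In words, one semidefinite program is an optimal tolerant auditor for all these measures at once. In (b), Example 1.3 shows that $c^*(\mu)>0$.

## 4 LIMITS OF PROACTIVE MEASURABILITY

This section does not use the UGC. We begin with a single continuous witness $w$ on $\Delta_m$ and its worst-user error

$$\mathrm{Err}_w(D)=\sup_T|\mathrm{ce}_w(TD)|.$$

Adding the same function to every coordinate of $w$ has no effect. We therefore assume that its coordinates sum to zero.

**Theorem 4.1 (Dichotomy).** Fix $m\ge 2$ and such a continuous witness $w$.

(a) If $w$ is affine, there is a constant $\kappa_w>0$ and a polynomial-time estimator $\hat E$, using $O_w(C/\varepsilon^2)$ samples, such that with probability at least $2/3$,
$$\kappa_w\mathrm{Err}_w-\varepsilon\le\hat E\le\mathrm{Err}_w/\kappa_w+\varepsilon.$$

(b) If $w$ is not affine, there is $c_w>0$ such that for every $\delta\in(0,c_w)$ it is NP-hard to distinguish $\mathrm{Err}_w\le\delta$ from $\mathrm{Err}_w\ge c_w$.

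Thus smoothness does not help, since even a quadratic witness falls under (b).

We next consider the classes of Hegazy et al. (2025). The class $\mathcal U_{\rm lin}$ consists of the utilities $\langle a,y\rangle$ with $a\in[-1,1]^C$. A utility in $\mathcal U_{\rm rank}$ pays $\theta_r\in[-1,1]$ when the true class has rank $r$ in the forecast. A utility in $\mathcal U_{{\rm dec},K}$ is the payoff of the best response among $K$ actions with payoffs in $[-1,1]$. Ties are broken by index.

We also consider the *subset smooth error*, which motivates the work of Gopalan et al. (2024). It is the supremum of $|\mathbb E[\phi(\langle a,P\rangle)\langle a,Y-P\rangle]|$ over $a\in\{0,1\}^C$ and $1$-Lipschitz $\phi$ with $|\phi|\le1$.

**Theorem 4.2 (Utility classes).** Fix small constants $\varepsilon,\delta>0$.

(a) For $\mathcal U_{\rm lin}$ and $\mathcal U_{\rm rank}$, the cases $\mathrm{UC}\le\varepsilon/20$ and $\mathrm{UC}\ge\frac12+\varepsilon$ can be distinguished in polynomial time from $O(C/\varepsilon^2)$ samples. Distinguishing $\mathrm{UC}\le\delta$ from $\mathrm{UC}\ge\frac12-\varepsilon$ is NP-hard.

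(b) For every sufficiently large constant $K$, depending on $\varepsilon$, it is NP-hard to distinguish $\mathrm{UC}(D,\mathcal U_{{\rm dec},K})\le\delta$ from $\mathrm{UC}(D,\mathcal U_{{\rm dec},K})\ge2-\varepsilon$.

(c) For an absolute constant $c>0$, it is NP-hard to distinguish subset smooth error at most $\delta$ from subset smooth error at least $c$.

The hardness in (a) follows quickly from known results on halfspaces, and the algorithm shows that its gap is optimal. The error of a given utility can be computed exactly on an explicit law. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, linear and rank utilities are not proactively measurable at any fixed accuracy below $1/2$.

These results concern worst-case predictors, users with a fixed number of outcomes, and tolerances independent of $C$. They do not rule out efficient recalibration, or auditors whose tolerance vanishes as $C$ grows. Within this scope and under the stated assumptions, affine calibration is all that a tolerant audit can guarantee to every user. We do not know how to prove Theorem 3.3(b) for every $D^*$ without going through unique games.

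## References

- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- P. Austrin and J. Håstad. On the usefulness of predicates. *ACM Trans. Comput. Theory*, 2013.
- P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Comput. Complexity*, 2009.
- J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran. A unifying theory of distance from calibration. *STOC*, 2023.
- V. Feldman, P. Gopalan, S. Khot and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.
- F. Futami, J. Huang and I. Takeuchi. Hierarchical utility calibration for structured multiclass decisions. arXiv:2609.36532, 2026.
- P. Gopalan, L. Hu and G. N. Rothblum. On computationally efficient multi-class calibration. arXiv:2402.07821, 2024.
- P. Gopalan, M. P. Kim, M. Singhal and S. Zhao. Low-degree multicalibration. *COLT*, 2022.
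- V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- M. Hegazy, M. I. Jordan and A. Dieuleveut. Scalable utility-aware multiclass calibration. arXiv:2510.25458, 2025.
- S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.
- S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.
- E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- M. Qiao. Computational and statistical hardness of calibration distance. arXiv:2603.18391, 2026.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
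- J. Resin, L. Yang and T. Gneiting. Hierarchies of calibration: classification meets regression. arXiv:2606.03245, 2026.
- R. Rossellini, J. A. Soloff, R. F. Barber, Z. Ren and R. Willett. Can a calibration metric be both testable and actionable? arXiv:2502.19851, 2025.
- J. Vaicenavicius, D. Widmann, C. Andersson, F. Lindsten, J. Roll and T. Schön. Evaluating model calibration in classification. *AISTATS*, 2019.
- S. Zhao, M. P. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. *NeurIPS*, 2021.

# Supplementary Materials

## Organization of the Appendix

Appendix A collects facts about $W$ and proves the smoothing lemma. Appendix B analyzes the semidefinite auditor. Appendix C gives the reduction from unique games. Appendix D proves the results of Section 4. Statements labeled "Result" are taken from the literature.

## A Continuous Tests and Hard Thresholds

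**Lemma A.1.**

1. Channels do not increase $W$.
2. Both $\mathrm{cal}(\cdot)$ and $\|M(\cdot)\|$ are $3$-Lipschitz in $W$, and $\|M(D)\|\le3\,\mathrm{cal}(D)$.
3. If the coordinates of $w$ lie in $[-1,1]$ and are $t$-Lipschitz in $\ell_1$, with $t\ge1$, then $|\mathrm{ce}_w(D)|\le t\,\mathrm{cal}(D)$.
4. For all $k$ and $\delta>0$ there is a finite set $\mathcal N$ of polynomial witnesses such that $\mathrm{cal}(D)\le\delta+\max_{w\in\mathcal N}|\mathrm{ce}_w(D)|$ for all laws on $k$ classes.

*Proof.* For 1, channels contract $\ell_1$, and equal labels can be sent to equal outputs.

For 2, a maximal coupling gives $\mathbb E\|\hat Y-\hat Y'\|_1=\mathbb E\|P-P'\|_1$. Hence $W(D^{\rm cal},D'^{\rm cal})\le2W(D,D')$, which proves the claim for $\mathrm{cal}$. The function $\langle a,y-p\rangle\langle b,p\rangle$ is $3$-Lipschitz when $\|a\|_\infty,\|b\|_\infty\le1$, and $M(D^{\rm cal})=0$. This proves the claims for $M$.

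For 3, $\mathrm{ce}_w(D)$ is the difference between the expectations of the $t$-Lipschitz function $\langle w(p),y\rangle$ under $D$ and $D^{\rm cal}$.

For 4, Kantorovich duality writes $\mathrm{cal}(D)$ as a supremum of $\mathrm{ce}_w(D)$ over $w_i(p)=g(p,e_i)$, where $g$ is $1$-Lipschitz and $|g|\le4$. These witnesses form a compact set in the uniform norm. Approximate a finite net of it by polynomials. ∎

**Lemma A.2 (Smoothing).** For all $k$ and $\delta>0$ there are $k'\ge k$, $\delta'\in(0,\delta]$, and a polynomial-time map $D\mapsto D'$ on explicit laws with the following properties.

1. Forecasts under $D'$ have $O_{k,\delta}(1)$ nonzero entries.
2. $W(TD,TD')\le\delta$ for every channel with at most $k$ outputs.
3. If $\mathrm{cal}_{k'}(D)\le\delta'$, then $\mathrm{pol}_k(D')\le\delta$.

*Proof.* Given $(P,Y)$, draw one-hot vectors $Z_1,\dots,Z_t$ independently from $P$. Independently of all this, draw one-hot vectors $L_0,\dots,L_n$ from $\mathbb EP$ and numbers $U_1,\dots,U_n$ uniformly from $\{1/J,2/J,\dots,1\}$. Let $D'$ be the law of $(P',Y)$, where

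$$P'=\frac{1-\lambda}{t}\sum_{l=1}^tZ_l+\lambda\Big(L_0+\sum_{i=1}^n\frac{U_i}{n}(L_i-L_0)\Big).$$

For constant rational parameters, this law has polynomial size and satisfies 1. A variance bound gives $\mathbb E\|TP'-TP\|_1\le\sqrt{k/t}+2\lambda$, which yields 2 for large $t$ and small $\lambda$.

For 3, fix $a$ and $k$ halfspaces with normals $b_r$ and thresholds $\theta_r$. Replacing $\langle a,Y-P'\rangle$ by $\langle a,Y-P\rangle$ costs at most $t^{-1/2}+2\lambda$.

Given $L=(L_0,\dots,L_n)$, shift the entries of $b_r$ and $\theta_r$ by a common constant so that $\langle b_r,L_0\rangle=0$. Put $s_r=\max_i|\langle b_r,L_i\rangle|$. Let $\mathcal E$ be the event that $|\langle b_r,Z_l\rangle|\le s_r$ for all $r,l$. Given $L_0$, the vectors $Z_l,L_1,\dots,L_n$ are independent and identically distributed. Hence $\Pr(\mathcal E^c)\le kt/(n+1)$.

We now discretize each normal.

- If $s_r=0$, set $\tilde b_r=0$. On $\mathcal E$, using $\tilde b_r$ in place of $b_r$ does not change the $r$-th indicator.
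- If $s_r>0$, rescale $b_r$ and $\theta_r$ so that $s_r=1$. Obtain $\tilde b_r$ by clipping entries to $[-1,1]$ and rounding them to multiples of $\gamma$, where $1/\gamma$ is an integer. On $\mathcal E$, the indicator changes only if $|\langle b_r,P'\rangle-\theta_r|\le\gamma$.

In the second case, choose $i$ with $|\langle b_r,L_i\rangle|=1$. Given everything except $U_i$, the value $\langle b_r,P'\rangle$ is a constant plus or minus $\lambda U_i/n$. It is therefore within $\gamma$ of $\theta_r$ with probability at most $2\gamma n/\lambda+1/J$.

Partition the classes into $n_0=(2/\gamma+1)^k$ cells according to their entries in $\tilde b_1,\dots,\tilde b_k$. Given $(L,U)$, the product of the modified indicators depends only on the cells of $Z_1,\dots,Z_t$. Its expectation over these draws is a function $g\in[0,1]$ of the cell probabilities under $P$, and $g$ is $t$-Lipschitz.

Consider the channel that maps class $c$ to its cell together with a random sign of mean $a_c$. The modified test equals $\mathrm{ce}_w$ of this view, where each coordinate of $w$ is its sign times $g$. Since $(L,U)$ is independent of $(P,Y)$, Lemma A.1(3) applies conditionally. Altogether,

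$$\mathrm{pol}_k(D')\le t^{-1/2}+2\lambda+2k\Big(\frac t{n+1}+\frac{2\gamma n}\lambda+\frac1J\Big)+t\,\mathrm{cal}_{2n_0}(D).$$

Choose $t$ and $\lambda$, then $n$, then $\gamma$ and $J$. Finally take $k'=2n_0$ and $\delta'$ small. ∎

Apply Lemma A.2 with $k\ge m$ and accuracy $\delta/4$. A merge within $\delta'$ of $D^*$ stays within $\delta$ of it. By Lemma A.1(2), $\mathrm{cal}_{k'}(D)\le\delta'$ implies that $D'$ is $(k,\delta)$-calibrated. Thus, to prove concealability with sparse forecasts, it suffices to obtain $\mathrm{cal}_k(D)\le\delta$ in the second case, for all $k$ and $\delta$.

## B The Semidefinite Auditor

**Result 1 (Grothendieck's inequality; Alon and Naor, 2006).** Given a rational matrix $A$, semidefinite programming computes in polynomial time a number $\mathrm{sdp}(A)\in[\|A\|,2\|A\|]$.

### B.1 Proof of Lemma 3.2

Write $M=M(D)$. Then $M(TD)=TMT^\top$ and $\mathbf 1^\top M=0$. Let $N=M$ if $m\ge3$, and $N=M_s$ if $m=2$. We claim that

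$$\|N\|/9\le\mathrm{aff}_m(D)\le2\|N\|.\tag{B.1}$$

Let $m\ge3$. The upper bound holds because $T^\top$ maps the unit cube into the unit cube. For the lower bound, take $a,b\in[-1,1]^C$ and the channel with columns $\frac14(1+a_c,\,1+b_c,\,2-a_c-b_c)$. Then $a=T^\top(3,-1,-1)$ and $b=T^\top(-1,3,-1)$, so $a^\top Mb\le9\|TMT^\top\|$.

Let $m=2$. Channels correspond to vectors $a=T^\top(1,-1)\in[-1,1]^C$. The image of the square under $T^\top$ is $\{s\mathbf 1+ta:|s|+|t|\le1\}$. Hence
$$\|TMT^\top\|=\max\{|a^\top M\mathbf 1|,\ |a^\top Ma|\}.$$
The upper bound follows from $a^\top M\mathbf 1=2a^\top M_s\mathbf 1$. The lower bound follows from polarization, which gives

$$\|M_s\|\le2\max_{\|a\|_\infty\le1}|a^\top Ma|.\tag{B.2}$$

This proves (B.1). Let $\hat M$ be the empirical matrix. Hoeffding's inequality and a union bound over the $4^C$ pairs of sign vectors give $\|\hat M-M\|\le\varepsilon/4$ with the stated sample size and probability. The same bound then holds for the symmetric and antisymmetric parts. Output $\hat A=2\,\mathrm{sdp}(\hat N)$. ∎

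### B.2 Proof of Theorem 3.3(a)

By Lemma A.1(2), an $(m,\delta)$-calibrated law has $\mathrm{aff}_m\le3\delta$. A law with a view within $\delta$ of $D^*$ has $\mathrm{aff}_m\ge\|M(D^*)\|-3\delta$. Lemma 3.2 separates these cases when $\delta$ and $\varepsilon$ are small multiples of $\|M(D^*)\|$. ∎

## C The Reduction from Unique Games

A *unique game* with $R$ labels is a bipartite graph with a permutation $\sigma_e$ of $[R]$ on each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\ell(v)=\sigma_e(\ell(u))$. The *value* is the largest fraction of edges that a labeling satisfies.

The UGC (Khot, 2002) asserts that for every $\eta>0$ there is an $R$ for which distinguishing value at least $1-\eta$ from value at most $\eta$ is NP-hard. We call a problem *Unique-Games-hard* if, for some $\eta>0$ and every fixed $R$, this task reduces to it in polynomial time.

Throughout Sections C.1 and C.2, $D^*$ is affine-calibrated. Its forecast and label therefore have a common mean $\pi$. Deleting classes that never occur, we assume $\pi_{\min}=\min_c\pi_c>0$.

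### C.1 Products are calibrated for low-influence users

Equip $[m]^R$ with the measure $\pi^{\otimes R}$. We extend each function $F$ on $[m]^R$ multilinearly: $F(p_1,\dots,p_R)$ is its mean when the coordinates are drawn independently from $p_1,\dots,p_R$. Let $\partial_jF$ be $F$ minus its average over coordinate $j$. The noise operator $N_\rho$ keeps each coordinate with probability $\rho$ and otherwise redraws it from $\pi$.

Fix $\rho\in(0,1)$. For $G:[m]^R\to\Delta_k$, define
$$\mathrm{Inf}_j(G)=\mathbb E|\partial_jN_{\sqrt\rho}\,G|^2.$$
This is convex in $G$ and at most $1$. The orthogonal (Efron–Stein) decomposition $G=\sum_SG_S$ gives

$$\sum_j\mathrm{Inf}_j(G)=\sum_S|S|\rho^{|S|}\,\mathbb E|G_S|^2\le\frac1{1-\rho}.\tag{C.1}$$

**Result 2 (Hypercontractivity; O'Donnell, 2014, Chapter 10).** Let $q>2$ and $0\le r\le(q-1)^{-1/2}\pi_{\min}^{1/2-1/q}$. Then $\|N_rg\|_q\le\|g\|_2$ for every $R$ and every real function $g$ on $[m]^R$.

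Let $(P_j,Y_j)$, $j\in[R]$, be independent with law $D^*$. Write $\mathbf P=(P_j)_j$ and $\mathbf Y=(Y_j)_j$.

**Lemma C.1.** For every polynomial witness $w$ on $\Delta_k$ there are $A,\alpha>0$, depending only on $w,k,\pi,\rho$, with the following property. If $G:[m]^R\to\Delta_k$ has all influences at most $\tau$ and $F=N_\rho G$, then

$$\big|\mathbb E\langle w(F(\mathbf P)),\,F(\mathbf Y)-F(\mathbf P)\rangle\big|\le A\tau^\alpha.$$

*Proof.* Write $F(\mathbf Y)-F(\mathbf P)=\sum_jd_j$, where
$$d_j=F(Y_{<j},Y_j,P_{>j})-F(Y_{<j},P_j,P_{>j}).$$
Fix $j$ and condition on all pairs except the $j$-th. Define $F_0=F(P_{<j},\pi,P_{>j})$, and let $B,B'$ be the matrices with columns

$$B_c=\partial_jF(Y_{<j},e_c,P_{>j}),\qquad B'_c=\partial_jF(P_{<j},e_c,P_{>j}).$$

These are fixed by the conditioning. Multilinearity gives $d_j=B(Y_j-P_j)$ and $F(\mathbf P)=F_0+B'P_j$. Write $|B|=\max_c|B_c|$. By Taylor's theorem on $\Delta_k$,

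$$w(F(\mathbf P))=w(F_0)+\nabla w(F_0)B'P_j+O_w(|B'|^2).$$

The first two terms are affine in $P_j$. Since $D^*$ is affine-calibrated, their inner product with $B(Y_j-P_j)$ has conditional mean zero. Therefore

$$|\mathbb E\langle w(F(\mathbf P)),d_j\rangle|\le O_w\big(\mathbb E\,|B|\,|B'|^2\big).$$

Each $Y_i$ has law $\pi$, and so does a draw from $P_i$. Jensen's inequality and a sum over $c$ bound both $\mathbb E|B|^3$ and $\mathbb E|B'|^3$ by $\pi_{\min}^{-1}\mathbb E|\partial_jF|^3$. By Hölder's inequality, the quantity in the lemma is at most
$$O_{w,\pi}\Big(\sum_j\mathbb E|\partial_jF|^3\Big).$$

Choose $q\in(2,3]$ so close to $2$ that Result 2 applies with $r=\sqrt\rho$. Every coordinate of $\partial_jF=N_{\sqrt\rho}(\partial_jN_{\sqrt\rho}G)$ lies in $[-1,1]$. Its third absolute moment is thus at most its $q$-th, which is at most $\mathrm{Inf}_j(G)^{q/2}$. With (C.1),

$$\sum_j\mathbb E|\partial_jF|^3\le k^{3/2}\sum_j\mathrm{Inf}_j(G)^{q/2}\le\frac{k^{3/2}\,\tau^{q/2-1}}{1-\rho}.\qquad∎$$

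### C.2 Proof of Theorem 3.3(b)

Fix $k$ and $\delta$, and take a unique game with right vertex set $V$. The classes are the pairs $(v,x)\in V\times[m]^R$. For an edge $e$, define $x^e$ by $x^e_{\sigma_e(j)}=x_j$.

For each left vertex $u$, let $S_u$ be the following channel. Given $x\in[m]^R$, apply $\rho$-noise to obtain $z$, choose a uniform edge $e=(u,v)$ at $u$, and output $(v,z^e)$.

To sample from $D$, let $u$ be the left endpoint of a uniform edge and draw $(\mathbf P,\mathbf Y)$ independently. Pass the product forecast $P_1\otimes\cdots\otimes P_R$ and the label $\mathbf Y$ through $S_u$.

For a channel $T$, write $T_v(x)$ for its column at $(v,x)$, and set

$$G_u(x)=\mathbb E_{e=(u,v)}\,T_v(x^e),\qquad F_u=N_\rho G_u.$$

Given $u$, the view $TD$ has forecast $F_u(\mathbf P)$ and a label drawn from $F_u(\mathbf Y)$.

**Games of value at least $1-\eta$.** Take an optimal labeling $\ell$ and the merge $(v,x)\mapsto x_{\ell(v)}$. Let $\eta_u$ be the fraction of violated edges at $u$. Then $F_u(x)$ gives mass at least $\rho(1-\eta_u)$ to $x_{\ell(u)}$. Coupling the view with $(P_{\ell(u)},Y_{\ell(u)})$ yields

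$$W(TD,D^*)\le4(1-\rho+\eta).\tag{C.2}$$

**Games of value at most $\eta$.** Fix any $T$ with $k$ outputs. Call $u$ *influential* if $\mathrm{Inf}_j(G_u)>\tau$ for some $j$, and label it by such a $j$. Convexity gives
$$\mathrm{Inf}_j(G_u)\le\mathbb E_{e=(u,v)}\,\mathrm{Inf}_{\sigma_e(j)}(T_v).$$
Since influences are at most $1$, at least a $\tau/2$ fraction of the edges at $u$ have $\mathrm{Inf}_{\sigma_e(j)}(T_v)\ge\tau/2$.

By (C.1), each $T_v$ has at most $2/(\tau(1-\rho))$ coordinates of influence at least $\tau/2$. Label $v$ by a uniformly random one, if there is one. In expectation, this satisfies at least a $\tau^2(1-\rho)/4$ fraction of the edges at each influential vertex. Hence

$$\Pr(u\text{ is influential})\le\frac{4\eta}{\tau^2(1-\rho)}.$$

Apply Lemma C.1 to the other vertices. For each polynomial witness $w$, uniformly in $T$ and $R$,

$$|\mathrm{ce}_w(TD)|\le A\tau^\alpha+O_w\Big(\frac{\eta}{\tau^2(1-\rho)}\Big).\tag{C.3}$$

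**Parameters.** Take the finite set $\mathcal N$ of Lemma A.1(4) at accuracy $\delta/4$. Choose a rational $\rho$ close to $1$, then $\tau$ small, then $\eta$ small. We can make (C.2) at most $\delta/2$, and (C.3) at most $\delta/4$ for all $w\in\mathcal N$. In the second case this gives $\mathrm{cal}_k(D)\le\delta/2$. None of these choices depends on $R$.

Finally, fix $R$. Replace $D^*$ by a nearby rational law of finite support, and replace $\pi$ in the noise step by a nearby rational vector. Coupling coordinate by coordinate shows that every view moves by $O(R)$ times the approximation error. By Lemma A.1(2), both conclusions hold with $\delta$ when this error is small enough. The resulting law has $|V|m^R$ classes and can be written down in polynomial time. Lemma A.2 completes the proof of (b).

A tolerant auditor that detects $D^*$ could be run on samples from this explicit law. It would solve the unique games problem in randomized polynomial time. This proves the last assertion of the theorem. ∎

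### C.3 Proof of Corollary 3.4

Let $c>c^*(\mu)$. By compactness there is $\kappa>0$ such that $\mu(E)\ge c$ implies $\|M(E)\|\ge\kappa$ for all laws $E$ on $m$ classes. Thus $\mu^\uparrow(D)\ge c$ implies $\mathrm{aff}_m(D)\ge\kappa$.

An $(m,\delta)$-calibrated law has $\mathrm{aff}_m\le3\delta$. Under the hypothesis of (b), compactness also gives $\sup\{\|M(E)\|:\mu(E)\le\delta\}\to0$ as $\delta\to0$. Lemma 3.2 now supplies both algorithms.

Let $c<c^*(\mu)$, and let $D^*$ attain $c^*(\mu)$. Every law with a merge close enough to $D^*$ has $\mu^\uparrow\ge c$. An auditor certifying level $c$ would therefore detect $D^*$, contrary to Theorem 3.3. Under the hypothesis of (b), uniform continuity shows that $\mathrm{cal}_m(D)\le\delta'$ implies $\mu^\uparrow(D)\le\delta$ for small $\delta'$. Theorem 3.3(b) then gives the hardness in (b). ∎

## D Proofs for Section 4

### D.1 Parity laws are NP-concealable

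**Result 3 (Håstad, 2001).** Consider systems of equations $x_ix_jx_l=b$ over $\{\pm1\}$, each with three distinct variables. For every $\eta>0$, it is NP-hard to distinguish systems in which some assignment satisfies a $1-\eta$ fraction from systems in which none satisfies more than a $\frac12+\eta$ fraction.

Fix $r\ge1$ and a rational $\lambda\in(0,\frac12)$. Products of sign vectors are taken coordinatewise. The *parity law* $D_{r,\lambda}$ has classes $\{1,2,3\}\times\{\pm1\}^r$ and is sampled as follows.

- Draw $\alpha,\beta\in\{\pm1\}^r$ uniformly and independently.
- The forecast gives mass $\lambda$ to each of $(1,\alpha)$ and $(2,\beta)$, and spreads the rest evenly over the classes $(3,y)$.
- The label is $(1,\alpha)$, $(2,\beta)$ or $(3,\alpha\beta)$, with probabilities $\lambda$, $\lambda$ and $1-2\lambda$.

**Lemma D.1.** Every parity law is NP-concealable.

*Proof.* Take a system on $n$ variables. Use the classes $\{1,2,3\}\times[n]^r\times\{\pm1\}^r$. Draw $r$ independent equations and order the variables of each at random. This gives index tuples $\mathbf i,\mathbf j,\mathbf l$ and right-hand sides $\mathbf b$. Also draw uniform $s,s'\in\{\pm1\}^r$.

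The forecast gives mass $\lambda$ to each of $(1,\mathbf i,s)$ and $(2,\mathbf j,s')$, and spreads the rest evenly over the classes $(3,\mathbf l,y)$. The label is $(1,\mathbf i,s)$, $(2,\mathbf j,s')$ or $(3,\mathbf l,\mathbf bss')$, with probabilities $\lambda$, $\lambda$ and $1-2\lambda$.

Suppose that $x$ satisfies a $1-\eta$ fraction of the equations. Consider the merge $(h,\mathbf i,s)\mapsto(h,s\,x_{\mathbf i})$. The vectors $\alpha=s\,x_{\mathbf i}$ and $\beta=s'x_{\mathbf j}$ are uniform and independent. If all $r$ equations hold, then $\mathbf bss'x_{\mathbf l}=\alpha\beta$. The merge is therefore within $2r\eta$ of $D_{r,\lambda}$.

Now suppose that no assignment satisfies more than a $\frac12+\eta$ fraction. For one randomly ordered equation, define the symmetric trilinear form
$$\Phi(g_1,g_2,g_3)=\mathbb E[b\,g_1(i)g_2(j)g_3(l)].$$
Negating an assignment negates every product, so $|\Phi(g,g,g)|\le2\eta$ for sign vectors $g$. The variables in each equation are distinct, so multilinearity extends this to $g\in[-1,1]^n$. Polarization then gives

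$$|\Phi(g_1,g_2,g_3)|\le\tfrac{27}{6}\cdot2\eta=9\eta\quad\text{for all }g_1,g_2,g_3\in[-1,1]^n.\tag{D.1}$$

Fix a channel $T$ with $k$ outputs. Expand its columns as $T(3,\mathbf l,y)=\sum_{S\subseteq[r]}\hat T_S(\mathbf l)\chi_S(y)$, where $\chi_S(y)=\prod_{h\in S}y_h$. Given the equations and $s,s'$, the mean of $T(Y-P)$ is

$$(1-2\lambda)\sum_{S\ne\emptyset}\chi_S(\mathbf b)\chi_S(s)\chi_S(s')\,\hat T_S(\mathbf l).$$

The forecast $TP$ is a sum of three bounded vectors, depending respectively on $(\mathbf i,s)$, $(\mathbf j,s')$ and $\mathbf l$. For a polynomial $w$, it follows that $\mathrm{ce}_w(TD)$ is a linear combination of terms

$$\mathbb E[\chi_S(\mathbf b)\,g_1(\mathbf i,s)\,g_2(\mathbf j,s')\,g_3(\mathbf l)],\qquad S\neq\emptyset,\quad |g_1|,|g_2|,|g_3|\le1,$$

with total absolute coefficient $O_{w,r}(1)$. Choose $h\in S$ and condition on $s,s'$ and all equations except the $h$-th. By (D.1), each term is at most $9\eta$ in absolute value.

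Lemma A.1(4) now gives $\mathrm{cal}_k(D)\le\delta$ for small $\eta$. Apply Lemma A.2. ∎

### D.2 Proof of Theorem 4.1

**(a)** Assume $w\not\equiv0$, and choose an interior point $p_0$ with $w(p_0)\ne0$. Write $w(p)=w(p_0)+B(p-p_0)$, where the rows and columns of $B$ sum to zero. Write a channel as $T=p_0\mathbf 1^\top+Z$. With $M=M(D)$,

$$\mathrm{ce}_w(TD)=\langle w(p_0),ZM\mathbf 1\rangle+\langle B_s,ZM_sZ^\top\rangle+\langle B_a,ZM_aZ^\top\rangle.$$

The entries of $Z$ lie in $[-1,1]$. Hence $\mathrm{Err}_w=O_w(\Gamma)$, where

$$\Gamma=\|M\mathbf 1\|_1+\mathbf 1\{B_s\ne0\}\,\|M_s\|+\mathbf 1\{B_a\ne0\}\,\|M_a\|.$$

Conversely, if the columns of $Z$ are small and sum to zero, both $Z$ and $-Z$ define channels. The parts of $\mathrm{ce}_w(TD)$ that are linear and quadratic in $Z$ are then each at most $\mathrm{Err}_w$ in absolute value. Fix a small $t>0$ and let $a,b$ range over $[-1,1]^C$.

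- Taking $Z=t\,w(p_0)a^\top$ gives $\|M\mathbf 1\|_1=O_w(\mathrm{Err}_w)$.
- If $B_s\ne0$, take a sum-zero $\xi$ with $\xi^\top B_s\xi\ne0$ and $Z=t\xi a^\top$. With (B.2), this gives $\|M_s\|=O_w(\mathrm{Err}_w)$.
- If $B_a\ne0$, take sum-zero $\xi,\zeta$ with $\xi^\top B_a\zeta\ne0$ and $Z=t(\xi a^\top+\zeta b^\top)$. The antisymmetric term is $2t^2(\xi^\top B_a\zeta)(a^\top M_ab)$. The symmetric term is already $O_w(\mathrm{Err}_w)$, so $\|M_a\|=O_w(\mathrm{Err}_w)$.

Thus $\mathrm{Err}_w$ and $\Gamma$ agree up to factors independent of $C$. Estimate $\Gamma$ using Result 1 and the concentration bound in Section B.1.

**(b)** There are an interior point $p_0$ and a vector $h$, with $p_0\pm2h\in\Delta_m$, such that

$$d=w(p_0+h)+w(p_0-h)-2w(p_0)\ne0.$$

Otherwise $w$ would be continuous and locally midpoint-affine on every interior segment, and hence affine. The coordinates of $d$ sum to zero, so $p_0\pm td\in\Delta_m$ for some $t>0$.

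Apply to $D_{1,1/4}$ the channel with columns

$$(1,\alpha)\mapsto p_0+2\alpha h,\qquad(2,\beta)\mapsto p_0+2\beta h,\qquad(3,y)\mapsto p_0+y\,td.$$

The resulting forecast is $p_0+(\alpha+\beta)h/2$, and its mean residual given $\alpha,\beta$ is $\alpha\beta\,td/2$. This view has $\mathrm{ce}_w=t|d|^2/8$.

By continuity and Lemma A.1(1), every law with a merge close enough to $D_{1,1/4}$ has $\mathrm{Err}_w\ge c_w:=t|d|^2/16$. By uniform continuity, every law with small enough $\mathrm{cal}_m$ has $\mathrm{Err}_w\le\delta$. Lemma D.1 completes the proof. ∎

### D.3 Proof of Theorem 4.2

**(a), algorithm.** Rank utilities become linear utilities after sorting each forecast and permuting its label accordingly. It therefore suffices to treat $\mathcal U_{\rm lin}$.

Fix $a\in[-1,1]^C$, and put $U=\langle a,Y\rangle$ and $V=\langle a,P\rangle$. The identity
$$V=\int_0^1\big(\mathbf 1\{V\ge s\}-\mathbf 1\{V\le-s\}\big)\,ds$$
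gives $|a^\top Ma|\le2\,\mathrm{UC}$. By (B.2), $\|M_s\|\le4\,\mathrm{UC}$.

Conversely, for $u,v\in[-1,1]$ and $\iota\in\{0,1\}$,

$$(u-v)\Big(\iota-\frac{1-v}2\Big)\le\frac{1-v^2}2\le\frac12.$$

Taking $\iota=\mathbf 1\{V\in I\}$ and expectations gives

$$\mathbb E[(U-V)\mathbf 1\{V\in I\}]\le\tfrac12+\tfrac12(a^\top M\mathbf 1-a^\top Ma)\le\tfrac12+\tfrac32\|M_s\|.$$

Replacing $(a,I)$ by $(-a,-I)$ bounds the other sign. Hence $\mathrm{UC}\le\varepsilon/20$ implies $\|M_s\|\le\varepsilon/5$, while $\mathrm{UC}\ge\frac12+\varepsilon$ implies $\|M_s\|\ge2\varepsilon/3$. The factor-two estimate of Result 1 separates these cases from $O(C/\varepsilon^2)$ samples.

**(a), hardness.** We use the following result.

**Result 4 (Guruswami and Raghavendra, 2009; see also Feldman et al., 2009).** Let $\eta>0$. Given labeled points $(z,b)\in\{\pm1\}^n\times\{\pm1\}$, it is NP-hard to distinguish whether some halfspace agrees with a $1-\eta$ fraction of them or none agrees with more than a $\frac12+\eta$ fraction.

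Let $C=2n+2$. Choose rationals $c_3>\dots>c_C>0$ summing to a small constant $\kappa$. For a uniformly chosen point $(z,b)$, set

$$P_1=\tfrac12,\qquad P_2=\tfrac12-\kappa,\qquad P_{2i+1}=c_{2i+1}+\zeta z_i,\qquad P_{2i+2}=c_{2i+2}-\zeta z_i,$$

for $i\in[n]$. Take $\zeta>0$ small enough that the entries remain positive and strictly decreasing. Rank and linear utilities then coincide. Let $Y=e_1$ if $b=1$ and $Y=e_2$ otherwise. For all $a\in[-1,1]^C$,

$$\langle a,P\rangle=\text{const}+\zeta\sum_i(a_{2i+1}-a_{2i+2})z_i,\qquad\Big|\langle a,Y-P\rangle-\frac{a_1-a_2}2\,b\Big|\le2\kappa.$$

If a good halfspace exists, take $a_1=1$ and $a_2=-1$, and encode a multiple of its normal in the other entries. One of its two sides gives $\mathrm{UC}\ge\frac12-\eta-2\kappa$.

In the other case, $|\mathbb E[b\,h(z)]|\le2\eta$ for every sign-valued halfspace $h$. The indicator of $\{\langle a,P\rangle\in I\}$ is half the difference of two such functions. Hence $\mathrm{UC}\le2\eta+2\kappa$.

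**(b)** On the classes of $D_{r,\lambda}$, define $4^r$ actions indexed by pairs $(\alpha_0,\beta_0)$. The action $(\alpha_0,\beta_0)$ pays

- $\mathbf 1\{\alpha=\alpha_0\}$ on the class $(1,\alpha)$;
- $\mathbf 1\{\beta=\beta_0\}$ on the class $(2,\beta)$;
- $1$ on the class $(3,\alpha_0\beta_0)$, and $-1$ on every other class $(3,y)$.

At the forecast indexed by $(\alpha,\beta)$, the unique best action is $(\alpha,\beta)$. Its mean realized payoff exceeds its anticipated payoff by $(1-2\lambda)(2-2^{1-r})$. Choose $r$ and $\lambda$ so that this is larger than $2-\varepsilon$.

The best action is unique at every forecast in the support. The mean difference is therefore continuous in $W$ at $D_{r,\lambda}$. Every law with a sufficiently close merge has $\mathrm{UC}(D,\mathcal U_{{\rm dec},K})\ge2-\varepsilon$ for all $K\ge4^r$.

On the other hand, the event that a given action is chosen and its anticipated value lies in $I$ is an intersection of $K+1$ halfspaces. Thus $\mathrm{UC}(D,\mathcal U_{{\rm dec},K})\le K\,\mathrm{pol}_{K+1}(D)$. Apply Lemma D.1.

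**(c)** Merge the classes of $D_{1,1/4}$ according to their sign. The positive class has forecast $p=\frac12+(\alpha+\beta)/8$ and mean residual $\alpha\beta/4$. The function $\phi(p)=|p-\frac12|$ gives error $1/32$. Every law with a merge close enough to $D_{1,1/4}$ therefore has subset smooth error at least $1/64$.

By Lemma A.1(3), the subset smooth error is at most $\mathrm{cal}_2(D)$. Lemma D.1 completes the proof. ∎
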